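# Quadratic Loss of Product Designs for Optimal Generalization in Trigonometric Models with General Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Sugiyama and Ogawa characterized the $M$ sample points with which least squares learning attains the optimal generalization error in a trigonometric model of dimension $\mu$. For a box of frequencies, they built such points by taking products, unions, and replications of regular grids. We study how far these three devices go when the frequency set is arbitrary and the optimum must be attained exactly. Our main result is that product designs can lose a full square. For every $\varepsilon>0$, there are two-variable product models of arbitrarily large dimension in which every $M\ge(1+\varepsilon)\mu$ admits an optimal design, while optimal product designs need $c_\varepsilon\mu^2$ samples. The exponent 2 cannot be increased. Up to logarithmic factors, the same loss occurs with two identical factors. With factors in many variables, product designs can need $\mu^{1.01}$ samples even though $\mu$ suffice. We also construct models in which unions of regular $\mu$-point grids are the only optimal designs with $M<(\mu-2)^2/8$. Finally, if positive real weights are allowed, $\mu(\mu-1)/2+1$ distinct points suffice for every frequency set.

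## Keywords

active learning, generalization capability, trigonometric polynomial space, product design, tight frame, difference set.

## 1 Introduction

In *active learning*, the learner chooses the points at which the target function is sampled. Sugiyama and Ogawa [17] showed that least squares learning from $M$ samples with noise variance $\sigma^2$ has generalization error at least $\sigma^2\mu/M$ in a trigonometric model of dimension $\mu$. They also gave a necessary and sufficient condition for equality. We call sample points that satisfy it an *optimal design*.

Their condition applies to any finite set of frequencies, whereas their designs are for a box. Three devices appear: the *product* of one-variable designs [17, Theorem 3], the *union* of shifted designs [17, Theorem 4], and *replication* at a few distinct points [17, Corollary 3]. We ask how much these devices can be improved upon for general frequencies.

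Exact optimality for general frequencies has been studied in two directions. The first concerns the number of points. Order $\mu^2$ points can be necessary [5]. With positive weights, $\mu^2-\mu+1$ points suffice, and numerical experiments suggested that this bound is sharp [2]. Without weights, every $M\ge\mu^4$ admits an optimal design [9, Theorem 10].

The second direction concerns alternatives to products. Lattices improve on grids in models with few interactions between the variables [13], but these are not product models. For products, the closest result is that of Somlai [16], based on the tiles of Kolountzakis and Matolcsi [10]. It says that a product of two sets can have an orthogonal basis of exponentials although a factor has none. That statement is qualitative. We show that the loss caused by designing two factors separately can be quadratic, which is the largest possible order.

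Our lower bounds concern specially constructed frequency sets and exact optimality. For a box, a product design with $\mu$ points exists [17]. For any frequency set, $\mathcal O(\mu)$ points give an error within a constant factor of the optimum [5, Theorem 2.2].

Section 2 fixes the setting. Section 3 contains the main results on product designs and explains their mechanism. Section 4 treats unions and replication. Known tools are collected in Appendix A, and the proofs are in Appendix B.

## 2 Formulation of the problem

### 2.1 Model and generalization measure

Let $\mathbf T=\mathbf R/2\pi\mathbf Z$, and let $\Lambda\subset\mathbf Z^L$ be a set of $\mu$ *frequencies*. The model $H(\Lambda)$ is spanned by the functions $\exp(i\boldsymbol k\cdot\boldsymbol x)$, $\boldsymbol k\in\Lambda$. Its inner product is that of the uniform probability measure on $\mathbf T^L$. Its reproducing kernel satisfies $K(\boldsymbol x,\boldsymbol x)=\mu$.

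A target $f\in H(\Lambda)$ is observed as $y_m=f(\boldsymbol x_m)+\epsilon_m$ for $m=1,\dots,M$. The noise is uncorrelated, with mean zero and variance $\sigma^2>0$. Sample points may be repeated. Let $A$ be the sampling operator $f\mapsto(f(\boldsymbol x_m))_{m=1}^M$, assumed injective. The least squares estimate is $\hat f=A^\dagger\boldsymbol y$, and its *generalization error* is $J_G=\mathrm E\|\hat f-f\|^2$.

### 2.2 Optimal designs

We identify sample points with the measure $\rho=\sum_m\delta_{\boldsymbol x_m}$. For any measure $\rho$, we write

$$\hat\rho(\boldsymbol k)=\int\exp(i\boldsymbol k\cdot\boldsymbol x)\,d\rho(\boldsymbol x).$$

In the exponential basis, the entries of $A^*A$ are $\hat\rho(\boldsymbol k'-\boldsymbol k)$. The optimality condition therefore takes the following form.

**Proposition 1** [17, Theorem 1] *We have $J_G\ge\sigma^2\mu/M$. Equality holds if and only if $A^*A=MI$, that is,*

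$$\hat\rho(\boldsymbol k)=0\quad\text{for all }\boldsymbol k\in(\Lambda-\Lambda)\setminus\{0\}.\tag{1}$$

We call $M$ *attainable* if some $M$ sample points satisfy Condition (1). The least attainable number is denoted by $M^*(\Lambda)$. It is at least $\mu$, and it is finite because a sufficiently fine regular grid is optimal. A finitely supported probability measure satisfying Condition (1) is called a *weighted design*.

Throughout, $P_a=\{0,1,\dots,a-1\}$, and $cS=\{cs\mid s\in S\}$ for a set $S$.

## 3 Product designs for optimal generalization

In this section, $\Lambda=\Lambda_1\times\Lambda_2$ and $\mu=|\Lambda_1||\Lambda_2|$. A *product design* consists of all pairs formed from a list of sample points for the first factor and a list for the second.

### 3.1 Largest possible loss

We first record the limit on what can be lost.

**Lemma 1** *The smallest optimal product design has $M_\times=M^*(\Lambda_1)M^*(\Lambda_2)$ points, and*

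$$\mu\le M^*(\Lambda)\le M_\times\le M^*(\Lambda)^2.\tag{2}$$

For a box, $M_\times=\mu$. The next theorem shows that the last inequality in Eq.(2) can be tight up to a constant while the first is almost an equality.

**Theorem 1** *Let $a\ge3$ be odd, let $b\ge2$ be an integer, and put $W=a(a+2)(b+1)$. Let*

$$\Lambda_1=P_a\cup(W+aP_a),\qquad \Lambda_2=(a+1)P_{ab}\cup\bigl(2W+(a+2)P_{ab}\bigr),\tag{3}$$

*so that $\mu=4a^2b$. For every integer $M\ge(1+2/a)(1+1/b)\mu$, the points $\boldsymbol x_m=\frac{2\pi m}{M}(1,1)$, $m=1,\dots,M$, form an optimal design for $\Lambda_1\times\Lambda_2$. On the other hand,*

$$M_\times>a^4(b-1)\ge\frac{\mu^2}{32b}.\tag{4}$$

Given $\varepsilon>0$, we may fix $b>1/\varepsilon$ and let $a$ grow. Then every $M\ge(1+\varepsilon)\mu$ is attainable, while product designs need order $\mu^2$ samples. For example, $a=101$ and $b=10$ give $\mu=408{,}040$. The optimum is attained with $457{,}732$ samples, and no product design attains it with fewer than $9\times10^8$.

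The two factors in Eq.(3) are different. With identical factors, we obtain the same loss up to logarithms.

**Theorem 2** *For every even $p\ge4$, there is an explicit set $\Lambda_0\subset\mathbf Z$ with $\nu=p^{p/2+1}$ elements such that*

$$M^*(\Lambda_0)>\frac{\nu^2}{p^3}\ge\frac{\nu^2}{(\ln\nu)^3}.\tag{5}$$

*Moreover, for every integer $M\ge(1+1/p)\nu^2$, the points $\boldsymbol x_m=\frac{2\pi m}{M}(1,p)$, $m=1,\dots,M$, form an optimal design for $\Lambda_0\times\Lambda_0$.*

Thus this model needs almost quadratically many samples in one variable, and asymptotically no oversampling in two.

### 3.2 Mechanism of the loss

Theorems 1 and 2 combine two standard facts. The first is the Vandermonde bound familiar from Prony's method and BCH codes. The second is the principle of lattice designs [13].

**Lemma 2** *Let $\Lambda\subset\mathbf Z$. If $\Lambda-\Lambda$ contains $R$ consecutive positive integers, then every weighted design has more than $R$ distinct points. In particular, $M^*(\Lambda)>R$.*

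**Lemma 3** *Let $\Lambda\subset\mathbf Z^L$ and $\boldsymbol z\in\mathbf Z^L$. Suppose that $\boldsymbol k\mapsto\boldsymbol k\cdot\boldsymbol z$ maps $\Lambda$ injectively into a set of $M_0$ consecutive integers. Then for every $M\ge M_0$, the points $\frac{2\pi m}{M}\boldsymbol z$, $m=1,\dots,M$, form an optimal design.*

The position of the run of consecutive differences is decisive. Suppose that $\Lambda_l-\Lambda_l=\{-n_l,\dots,n_l\}$ for $l=1,2$. Then Condition (1) for the product is that of a box, and a product design is smallest.

Lemma 2, however, also applies to a run far from the origin. In Theorem 1, the runs of the two factors lie near $W$ and $2W$. Each makes its own factor expensive, yet the two difference sets meet only in zero, so Lemma 3 applies. In Theorem 2, a single difference set must contain a long run and meet its own dilation by $p$ only in zero.

The use of a dilation on a square goes back to Shannon's code for the pentagon [15]. Our construction starts from the alternating-digit sets of Moser and de Bruijn [6].

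### 3.3 Models with an orthogonal basis of sampling functions

When $M=\mu$, Condition (1) says that the sampling functions $K(\cdot,\boldsymbol x_m)$ form an orthogonal basis. If the factors may have many variables, a polynomial loss persists even in this case.

**Theorem 3** *For every integer $r\ge1$, there are $\Lambda_1\subset\mathbf Z^{9r+1}$ and $\Lambda_2\subset\mathbf Z^{9r}$ with $\mu=|\Lambda_1||\Lambda_2|\le3^{100r}$ such that*

$$M^*(\Lambda_1\times\Lambda_2)=\mu,\qquad M^*(\Lambda_1)\ge3^r|\Lambda_1|.\tag{6}$$

*Hence $M_\times\ge3^r\mu\ge\mu^{1.01}$. The set $\Lambda_1$ tiles $\mathbf Z^{9r+1}$ by translations.*

This is a quantitative counterpart of [10] and [16]: every equal-weight tight frame of exponentials on the tile $\Lambda_1$ has polynomially large redundancy. The proof uses Tao's matrix [18], a layering of tiles with a common complement as in [10], and a diagonal design as in [16]. We add a divisibility obstruction that multiplies under powers, and an argument that extends it from a finite group to arbitrary sample points. The exponent $1.01$ has not been optimized.

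Table 1 compares the results.

**Table 1:** Numbers of samples for exactly optimal generalization in product models of dimension $\mu$.

| Model | Sufficient in general | Necessary for product designs |
|---|---|---|
| Box [17] | $\mu$ | $\mu$ |
| Theorem 3 (many variables) | $\mu$ | $\mu^{1.01}$ |
| Theorem 2 (identical factors) | $(1+o(1))\mu$ | $\mu^2/(\ln\mu)^6$ |
| Theorem 1 (different factors) | $(1+\varepsilon)\mu$ | $c_\varepsilon\mu^2$ |

## 4 Unions and replication of sample points

### 4.1 Attainable numbers of samples

A union of optimal designs is optimal, so the attainable numbers are closed under addition. This is the source of the restriction to multiples of $\mu$ in [17, Theorem 4].

For a box with $n_l$ frequencies in the $l$-th variable, the restriction can be removed. Indeed, Lemma 3 with $\boldsymbol z=(1,n_1,n_1n_2,\dots)$ shows that every $M\ge\mu$ is attainable. For general frequencies, the restriction can be necessary over a quadratic range. In fact, we can prescribe the pattern of attainable numbers.

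**Theorem 4** *Let $\Gamma\subset\{2,3,\dots\}$ be nonempty and closed under addition. For every sufficiently large prime $\ell$, there is a set $\Lambda\subset\mathbf Z$ with $\mu=2^{\ell+1}+2$ elements that has the following properties.*

1. *A positive integer $M<(\mu-2)^2/8$ is attainable if and only if $2M/\mu\in\Gamma$.*
2. *If $\Gamma=\{2,4,6,\dots\}$, the optimal designs with $M<(\mu-2)^2/8$ are exactly the unions of shifted regular $\mu$-point grids.*
3. *Every integer $M\ge3(\mu-2)^2/8$ is attainable.*

In the models of Item 2, the designs of [17, Corollary 2] remain optimal, and there are no others in the stated range. Item 3 shows that this range is correct for these models up to a factor of three.

Power sums indexed by the complement of an additive semigroup were studied by Kakeya [8]. Lam and Leung [11] determined the possible lengths of a single vanishing sum of roots of unity of a given order. In Theorem 4, the vanishing power sums must instead be indexed by the differences of only $\mu$ integers. We obtain them by unfolding a cyclic difference set, a technique known from difference bases [12].

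### 4.2 Number of distinct sample points

With replication, only the mean sample value at each distinct point needs to be stored [17, Corollary 3]. For general frequencies, Bartel et al. [2] obtained weighted designs with at most $|\Lambda-\Lambda|$ points. About half of them can always be saved.

**Theorem 5** *Let $\Lambda\subset\mathbf Z^L$ have $\mu$ elements, and write $|\Lambda-\Lambda|=2n+1$. There is a weighted design with at most*

$$n+1\le\frac{\mu(\mu-1)}2+1\tag{7}$$

*points. If $L=1$ and $\Lambda-\Lambda=\{-n,\dots,n\}$, no weighted design has fewer than $n+1$ points.*

For the one-variable model of [17], $n+1=\mu$. For $\mu\ge2$, the bound $|\Lambda-\Lambda|$ is never sharp, contrary to what the experiments in [2] suggested.

The proof is topological and does not compute the points. It uses Carathéodory's description of the boundary of the trigonometric moment body [4]. That boundary is also combined with Borsuk–Ulam theorems in [1].

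Real weights can be rounded to numbers of replications at a small cost.

**Corollary 1** *Let $\sum_jw_j\delta_{\boldsymbol x_j}$ be a design from Theorem 5, and let $M>n$. One can distribute $M$ samples among its points so that the estimate*

$$\hat f(\boldsymbol x)=\sum_jw_j\tilde y_jK(\boldsymbol x,\boldsymbol x_j)\tag{8}$$

*is unbiased and has generalization error at most $\sigma^2\mu/(M-n)$. Here $\tilde y_j$ is the mean sample value at $\boldsymbol x_j$.*

## 5 Conclusion

We examined the three design devices of [17] for general frequency sets. For exact optimality, a product design over two factors can require the square of the necessary number of samples, up to a constant, and it never requires more. Unions of regular grids can be the only optimal designs over a quadratic range of sample sizes. Weighted replication extends to every frequency set with $(|\Lambda-\Lambda|+1)/2$ distinct points. We have not determined whether the logarithms in Theorem 2 can be removed, or the best exponent in Theorem 3.

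## A Tools from interpolation, combinatorics, and topology

For positive integers $d$ and $R$, let

$$\Omega_R=\Bigl\{\boldsymbol u\in\mathbf Z_{\ge0}^d\Bigm|\prod_{l=1}^d(u_l+1)\le R\Bigr\}.$$

When $d=1$, this is $P_R$. The following fact is known from multivariate Prony methods [14], and we include its short proof.

**Proposition 2** *Let $\rho$ be a complex measure supported on at most $R$ points of $\mathbf T^d$, and let $\boldsymbol k\in\mathbf Z^d$. If $\hat\rho$ vanishes on $\boldsymbol k+\Omega_R$, then $\rho=0$.*

*Proof.* Order $\mathbf Z_{\ge0}^d$ lexicographically. Call $\boldsymbol u$ *standard* if $\exp(i\boldsymbol u\cdot\boldsymbol x)$, restricted to the support, is not a linear combination of earlier monomials. The standard monomials form a basis of the functions on the support, so there are at most $R$ of them.

A multiple of a nonstandard monomial is nonstandard. Hence all $\prod_l(u_l+1)$ divisors of a standard monomial are standard, and every standard $\boldsymbol u$ lies in $\Omega_R$. Thus $\exp(i\boldsymbol k\cdot\boldsymbol x)\rho$ annihilates every function. ■

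**Proposition 3** [3] *For every prime power $q$, there are $q$ residues modulo $q^2-1$ whose nonzero differences are exactly the residues not divisible by $q+1$, each occurring once.*

**Proposition 4** [7] *Suppose that a nontrivial finite group acts freely on the spheres $S^a$ and $S^b$. If there is a continuous equivariant map from $S^a$ to $S^b$, then $a\le b$.*

## B Proofs of theorems and lemmas

### B.1 Lemmas 1, 2, and 3

Apply Condition (1) at frequencies $(\boldsymbol k_1,0)$ and $(0,\boldsymbol k_2)$. It shows that both marginals of an optimal design are optimal, so $M^*(\Lambda_l)\le M^*(\Lambda)$. For a product design, $\hat\rho(\boldsymbol k_1,\boldsymbol k_2)=\hat\rho_1(\boldsymbol k_1)\hat\rho_2(\boldsymbol k_2)$. It is therefore optimal if and only if both factors are. This proves Lemma 1.

Lemma 2 is Proposition 2 with $d=1$.

In Lemma 3, every nonzero $\boldsymbol k\in\Lambda-\Lambda$ satisfies $0<|\boldsymbol k\cdot\boldsymbol z|<M$. Hence $\sum_{m=1}^M\exp(2\pi im\,\boldsymbol k\cdot\boldsymbol z/M)=0$. ■

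### B.2 Theorem 1

For $k_1\in\Lambda_1$ and $k_2\in\Lambda_2$, write

$$k_1+k_2=(j_1+2j_2)W+d_1u+d_2v.$$

Here $j_1,j_2\in\{0,1\}$ indicate the parts in Eq.(3), $u\in P_a$, and $v\in P_{ab}$. The steps $d_1\in\{1,a\}$ and $d_2\in\{a+1,a+2\}$ are determined by $j_1$ and $j_2$.

Since $0\le d_1u+d_2v<a^2+(a+2)ab<W$, the sum determines $j_1$ and $j_2$. Since $a$ is odd, $d_1$ and $d_2$ are coprime. The sum therefore determines $u$ modulo $d_2>a$, and hence both $u$ and $v$. Lemma 3 applies with $\boldsymbol z=(1,1)$ and

$$M_0=4W=(1+2/a)(1+1/b)\mu.$$

The set $\Lambda_1-\Lambda_1$ contains $W+aP_a-P_a$, which consists of $a^2$ consecutive positive integers. For $0\le u\le a$ and $0\le h<a(b-1)$, both $u$ and $u+h$ lie in $P_{ab}$. Hence $\Lambda_2-\Lambda_2$ contains

$$2W+(a+2)u-(a+1)(u+h)=2W+u-(a+1)h.$$

These are $a(a+1)(b-1)$ consecutive positive integers. Lemma 2 gives

$$M_\times>a^4(b-1)\ge a^4b/2=\mu^2/(32b).\qquad■$$

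### B.3 Theorem 2

*Construction.* Put $h=p/2-1$, $N=p^{2h}$, and

$$S=\Bigl\{\sum_{l=0}^{h-1}\alpha_lp^{2l}\Bigm|\alpha_l\in P_p\Bigr\},\qquad s=p\sum_{l=0}^{h-1}p^{2l}.$$

Taking residues in $P_N$, define

$$X=\{-u\bmod N\mid u\in S\},\qquad Y_j=\{((p-1)u-js)\bmod N\mid u\in S\}\quad(0\le j\le h).$$

Define $p=2h+2$ blocks by

$$C_j=X+NP_p,\qquad C_{h+1+j}=Y_j+NP_p\qquad(0\le j\le h).$$

Each block lies in $P_{pN}$. With $W=p(p+1)N$, let

$$\Lambda_0=\bigcup_{j=0}^{p-1}(jW+C_j).\tag{9}$$

*Differences within a block.* For a nonzero integer $t$, let $v(t)$ be the largest $e$ such that $p^e$ divides $t$. Then $v(pt)=v(t)+1$, whether or not $p$ is prime.

Let $u\ne u'$ in $S$, and let $l$ be the least index at which their coefficients differ. Then $u-u'\equiv\delta p^{2l}\pmod{p^{2l+2}}$ with $0<|\delta|<p$. Both multipliers $-1$ and $p-1$ are congruent to $-1$ modulo $p$, and $p^{2l+2}$ divides $N$. Hence two elements of a block that arise from $u$ and $u'$ have a nonzero difference $t$ with $v(t)=2l$. Distinct elements that arise from the same $u$ have $v(t)=2h$.

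It follows that each block has $p^{h+1}$ elements, so $|\Lambda_0|=p^{h+2}=\nu$. It also follows that $v$ is even on all nonzero differences within a block.

*Two variables.* Let $k=jW+c$ and $k'=j'W+c'$ with $c\in C_j$ and $c'\in C_{j'}$. Then

$$k+pk'=(j+pj')W+(c+pc'),\qquad 0\le c+pc'<W.$$

This number determines $j$, $j'$, and $c+pc'$. Two different representations of $c+pc'$ would give $t=pt'$, where $t$ and $t'$ are nonzero differences within blocks. This is impossible because $v(t)$ and $v(t')$ are both even. Lemma 3 therefore applies with $\boldsymbol z=(1,p)$ and $M_0=p^2W=(1+1/p)\nu^2$.

*One variable.* We have $P_p+(p-1)P_p=\{0,\dots,p^2-p\}$. Hence $S+(p-1)S$ consists of the elements of $P_N$ whose $h$ digits in base $p^2$ are all at most $p^2-p$.

Let $t$ be an integer, and let $t_l$ be the digits of $t\bmod N$ in base $p^2$. For $0\le j\le h$, the $l$-th digit of $(t+js)\bmod N$ is $(t_l+jp+\kappa)\bmod p^2$, where $\kappa\in\{0,1\}$ is a carry. If this digit exceeds $p^2-p$, then

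$$(t_l+jp)\bmod p^2\in\{p^2-p,\dots,p^2-1\}.$$

For each $l$, at most one $j$ has this property. There are $h$ digits and $h+1$ choices of $j$. Hence some $j$ satisfies $t+js\equiv u'+(p-1)u\pmod N$ with $u,u'\in S$. Equivalently,

$$t=y-x+eN\quad\text{for some }x\in X,\ y\in Y_j,\ e\in\mathbf Z.$$

If $|t|\le(p-1)N$, then $|y-x|<N$ forces $|e|\le p-1$. Thus $t\in C_{h+1+j}-C_j$, and so $(h+1)W+t\in\Lambda_0-\Lambda_0$. These are $2(p-1)N+1$ consecutive positive integers. Lemma 2 gives $M^*(\Lambda_0)>pN=\nu^2/p^3$.

Finally, $\ln\nu=(p/2+1)\ln p\ge p$. This is checked directly for $p=4,6$, and follows from $\ln p>2$ for $p\ge8$. ■

### B.4 Theorem 3

*Step 1: a finite group.* Let $\beta_1,\dots,\beta_6\in\mathbf Z_3^3$ be the columns of

$$\begin{pmatrix}0&0&1&1&2&2\\0&1&0&2&2&1\\0&1&2&0&1&2\end{pmatrix}.$$

Let $\phi_1,\dots,\phi_6$ be the linear forms $x_1$, $x_2$, $x_3$, $x_1-x_2$, $x_1-x_3$, $x_2-x_3$. By inspection, each takes every value exactly twice on the columns. Their kernels cover $\mathbf Z_3^3$, because two of $0,x_1,x_2,x_3$ must coincide.

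Let $e_1,\dots,e_6$ be the standard basis of $\mathbf Z_2^6$. For each $l$, choose a linear form $\chi_l$ on $\mathbf Z_2^6$ such that $j\mapsto(\phi_l(\beta_j),\chi_l(e_j))$ is a bijection onto $\mathbf Z_3\times\mathbf Z_2$. Then $V_l=\ker\phi_l\times\ker\chi_l$ is a subgroup of order 288 in $G_0=\mathbf Z_3^3\times\mathbf Z_2^6$. The set $B_0=\{(\beta_j,e_j)\}_{j=1}^6$ meets each coset of $V_l$ exactly once.

Put $G=G_0^r$ and $B=B_0^r$. Call the subgroups $V_{l_1}\times\dots\times V_{l_r}$ *admissible*. Each has order $288^r$, and $B$ meets each of its cosets exactly once. Their union $U$ contains the subgroup $(\mathbf Z_3^3\times\{0\})^r$, of order $27^r$. Put

$$C=\operatorname{lcm}(27^r,288^r)=864^r.$$

Write $G=\mathbf Z^d/E\mathbf Z^d$, where $d=9r$ and $E$ is diagonal with entries 2 and 3. Its character group is $G^*=\{\boldsymbol\xi\in\mathbf T^d\mid E\boldsymbol\xi=0\}$. Choose a representative $\boldsymbol v_g\in\mathbf Z^d$ for each $g\in G$. With $\Omega=\Omega_{2C}$, put

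$$F=\{\boldsymbol v_g+E\boldsymbol u\mid g\in U\setminus\{0\},\ \boldsymbol u\in\Omega\}.$$

*Step 2: divisibility.* Let $\eta$ be a sum of at most $2C$ unit point masses on $\mathbf T^d$, with $\hat\eta=0$ on $F$. We claim that $C$ divides its total mass.

Fix $g\in U\setminus\{0\}$, and push $\exp(i\boldsymbol v_g\cdot\boldsymbol x)\eta$ forward under $\boldsymbol x\mapsto E\boldsymbol x$. The Fourier coefficients of the resulting measure vanish on $\Omega$, so it is zero by Proposition 2. Consequently, for each coset $\boldsymbol x_0+G^*$, the integer-valued function $w(\boldsymbol\xi)=\eta(\{\boldsymbol x_0+\boldsymbol\xi\})$ on $G^*$ satisfies $\hat w=0$ on $U\setminus\{0\}$. For any subgroup $V\subset U$, we obtain

$$\sum_{\boldsymbol\xi\in G^*}w(\boldsymbol\xi)=\sum_{g\in V}\hat w(g)=|V|\sum_{\boldsymbol\xi\in V^\perp}w(\boldsymbol\xi).$$

The mass of each coset is thus divisible by both $27^r$ and $288^r$. This proves the claim.

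*Step 3: the frequencies.* Put $\omega=(2C+1)|\Omega|$ and $Q=\omega^3$. For each $j\in P_Q$, choose $(s_j,\boldsymbol u_j)$ independently and uniformly from $P_{2C+1}\times\Omega$. We show that, with positive probability, the differences of the points $(j+Qs_j,\boldsymbol u_j)$ include

$$\{(t,\boldsymbol u)\mid1\le t\le2CQ,\ Q\nmid t,\ \boldsymbol u\in\Omega\}.\tag{10}$$

Fix such a pair $(t,\boldsymbol u)$. For $j\in P_Q$, write $j+t=j'+Qs$ with $j'\in P_Q$. Then $s\in P_{2C+1}$ and $j'\ne j$. The required difference occurs if $(s_j,\boldsymbol u_j)=(0,0)$ and $(s_{j'},\boldsymbol u_{j'})=(s,\boldsymbol u)$. This event has probability $\omega^{-2}$.

The permutation $j\mapsto j'$ has no fixed point, so its cycles contain at least $Q/3$ disjoint pairs $\{j,j'\}$. The difference is therefore missed with probability at most $e^{-\omega/3}$. The set (10) has at most $\omega^4$ elements, and $\omega^4e^{-\omega/3}<1$ because $\omega>1728$. Fix a choice for which no difference is missed.

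Since $|F|\le1728^r|\Omega|\le Q$, we can assign a different index $j\in P_Q$ to each $\boldsymbol v\in F$. For each $j\in P_Q$, choose an admissible subgroup and a set $R_j\subset\mathbf Z^d$ containing one representative of each of its elements, with $0\in R_j$. If $j$ is assigned to $\boldsymbol v$, require also that $\boldsymbol v\in R_j$. This is possible because the class of $\boldsymbol v$ lies in $U\setminus\{0\}$. Define

$$\Lambda_1=\bigcup_{j\in P_Q}\{j+Qs_j\}\times(\boldsymbol u_j+R_j),\qquad \Lambda_2=\{\boldsymbol v_g\mid g\in B\}.$$

Then $|\Lambda_1|=288^rQ$. The set $\Lambda_1-\Lambda_1$ contains both the set (10) and $\{0\}\times F$.

*Step 4: the product model.* The homomorphism

$$(t,\boldsymbol v,\boldsymbol v')\mapsto(t\bmod Q,\ \boldsymbol v+\boldsymbol v'\bmod E\mathbf Z^d)$$

maps $\Lambda_1\times\Lambda_2$ bijectively onto $\mathbf Z_Q\times G$. By orthogonality of characters, the $\mu=Q|G|$ points $(2\pi j/Q,\boldsymbol\xi,\boldsymbol\xi)$, with $j\in P_Q$ and $\boldsymbol\xi\in G^*$, satisfy Condition (1). The same bijection shows that $\Lambda_1$ tiles with the translation set $Q\mathbf Z\times(\Lambda_2+E\mathbf Z^d)$.

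To bound $\mu$, note that

$$|\Omega|\le\sum_{\boldsymbol u\in\mathbf Z_{\ge0}^d}\frac{(2C)^2}{\prod_l(u_l+1)^2}\le4C^22^{9r}\le4C^3.$$

Hence $\omega\le C^5$, and $\mu\le C^{15}1728^r=(3^{48}2^{81})^r\le3^{100r}$.

*Step 5: the first factor.* Suppose that $\rho$ is an optimal design for $\Lambda_1$ with $M<CQ$ points. For $\theta\in\mathbf T$, let $\rho_\theta$ be its restriction to $\{\theta\}\times\mathbf T^d$, regarded as a measure on $\mathbf T^d$. For $\boldsymbol u\in\Omega$, define a complex measure on $\mathbf T$ by

$$\tau_{\boldsymbol u}=\sum_\theta\hat\rho_\theta(\boldsymbol u)\delta_\theta.$$

The difference between $\tau_{\boldsymbol u}$ and its rotation by $2\pi/Q$ has at most $2CQ$ atoms. Its Fourier coefficient at $t$ is $(1-e^{2\pi it/Q})\hat\rho(t,\boldsymbol u)$. This vanishes for $1\le t\le2CQ$: the first factor is zero when $Q\mid t$, and the second is zero on the set (10). Proposition 2 gives

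$$\hat\rho_\theta(\boldsymbol u)=\hat\rho_{\theta+2\pi/Q}(\boldsymbol u)\quad\text{for all }\theta\in\mathbf T,\ \boldsymbol u\in\Omega.$$

Taking $\boldsymbol u=0$ shows that each $\rho_\theta$ has mass at most $M/Q<C$. Thus $\rho_\theta-\rho_{\theta+2\pi/Q}$ has at most $2C$ atoms, and it is zero by Proposition 2.

The marginal of $\rho$ on $\mathbf T^d$ is therefore $Q\eta$, where $\eta$ is a sum of $M/Q$ unit point masses. Condition (1) on $\{0\}\times F$ gives $\hat\eta=0$ on $F$. Since $0<M/Q<C$, this contradicts Step 2. Hence $M^*(\Lambda_1)\ge CQ=3^r|\Lambda_1|$. ■

### B.5 Theorem 4

*Construction.* Every additive semigroup of positive integers is finitely generated. Fix finitely many generators of $\Gamma$, and let $\ell$ be a prime at least as large as all of them. Put

$$q=2^\ell,\qquad Q=q+1,\qquad N=q^2-1,\qquad R=q^2/2-1.$$

Let $B\subset P_N$ represent the set in Proposition 3. By averaging over its cyclic translates, we may assume that at most $qR/N<q/2$ of its elements are less than $R$. The elements of $B$ are distinct modulo $Q$. Add an integer from $\{R,\dots,N-1\}$ in the missing residue class, and call the resulting set $B'$.

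Let $\Delta$ be the set of positive integers at most $R/Q$ that are not in $\Gamma$. It contains 1 and has fewer than $q/2$ elements. For $b\in B'$ with $b<R$, put $g(b)=q-1$. On the remaining elements of $B'$, let $g$ be any surjection onto $\Delta$. Define

$$\Lambda=\{b,\ b+Qg(b)\mid b\in B'\}.$$

Then $\mu=2Q$, and $M<(\mu-2)^2/8$ is equivalent to $M\le R$. The positive differences of $\Lambda$ divisible by $Q$ are exactly the numbers $Qg(b)$.

Let $1\le t\le R$ with $Q\nmid t$. There are $b,b'\in B$ with $t=b'-b$ or $t=b'+N-b$. In the second case $b'<R$, so $b'+N\in\Lambda$. Together with the choice of $\Delta$, this proves

$$\{1,\dots,R\}\setminus Q\Gamma\subset\Lambda-\Lambda.\tag{11}$$

*Sufficiency in Item 1.* Let $\gamma$ be one of the generators. It divides no element of $\Delta$, because its positive multiples lie in $\Gamma$. It does not divide $q-1$, because every prime factor of $2^\ell-1$ exceeds $\ell$. Thus no nonzero difference of $\Lambda$ is divisible by $Q\gamma$, and every shifted regular $Q\gamma$-point grid is optimal. Taking unions, every element of $Q\Gamma$ is attainable.

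*Necessity in Item 1.* Let $\rho$ be an optimal design with $M\le R$ points. As formal power series,

$$\prod_{m=1}^M(1-e^{ix_m}\zeta)=\exp\Bigl(-\sum_{t\ge1}\frac{\hat\rho(t)}t\zeta^t\Bigr).\tag{12}$$

By Eq.(11), a term of degree $t\le R$ in the exponent can be nonzero only if $t\in Q\Gamma$. Since $Q\Gamma$ is closed under addition, the same holds for the terms of the exponential with degrees from 1 to $R$. The coefficient of $\zeta^M$ on the left is nonzero, so $M\in Q\Gamma$.

*Items 2 and 3.* If $\Gamma=\{2,4,\dots\}$, the preceding argument shows that the left side of Eq.(12) is a polynomial in $\zeta^\mu$. Its roots, with multiplicity, are then invariant under rotation by $2\pi/\mu$. Hence the design is a union of shifted regular $\mu$-point grids. Such unions were shown above to be optimal.

Finally, $\Lambda\subset P_{N+R}$ and $N+R<3(\mu-2)^2/8$. Item 3 follows from Lemma 3. ■

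### B.6 Theorem 5 and Corollary 1

The lower bound in Theorem 5 follows from Lemma 2, and the case $n=0$ is trivial. Let $\pm\boldsymbol k_1,\dots,\pm\boldsymbol k_n$ be the nonzero differences of $\Lambda$. Choose $\boldsymbol z\in\mathbf Z^L$ such that every $s_j=\boldsymbol k_j\cdot\boldsymbol z$ is nonzero. It suffices to find a probability measure $\rho$ on $\mathbf T$ with at most $n+1$ atoms and $\hat\rho(s_j)=0$ for all $j$. Its image under $x\mapsto x\boldsymbol z$ is then a weighted design.

*A sphere of measures.* Let $\mathcal C\subset\mathbf C^{n+1}$ be the set of vectors $(\hat\rho(1),\dots,\hat\rho(n+1))$ of probability measures on $\mathbf T$. It is compact and convex. The densities $1+2\operatorname{Re}\sum_{t=1}^{n+1}c_te^{-itx}$ with small $c_t$ show that zero is an interior point. Hence $\partial\mathcal C$ is homeomorphic to $S^{2n+1}$.

Let $\boldsymbol c\in\partial\mathcal C$. A supporting hyperplane at $\boldsymbol c$ gives a nonzero, nonnegative trigonometric polynomial of degree at most $n+1$. Its integral is zero against every probability measure representing $\boldsymbol c$. Its zeros have even order, so there are at most $n+1$ distinct ones, and they support every such measure. By Proposition 2, the representing measure $\rho_{\boldsymbol c}$ is unique. Uniqueness and weak compactness imply that $\boldsymbol c\mapsto\rho_{\boldsymbol c}$ is weakly continuous.

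*Existence of a zero.* The map

$$\Phi:\partial\mathcal C\to\mathbf C^n,\qquad\Phi(\boldsymbol c)=(\hat\rho_{\boldsymbol c}(s_1),\dots,\hat\rho_{\boldsymbol c}(s_n))$$

is therefore continuous. Take a prime $q$ larger than $n+1$ and all $|s_j|$. Rotation by $2\pi/q$ multiplies $\hat\rho(t)$ by $e^{2\pi it/q}$. This defines free actions of $\mathbf Z_q$ on $\partial\mathcal C$ and on the unit sphere of $\mathbf C^n$, and $\Phi$ is equivariant.

If $\Phi$ had no zero, $\Phi/\|\Phi\|$ would be an equivariant map from $S^{2n+1}$ to $S^{2n-1}$. This contradicts Proposition 4, and Theorem 5 follows.

*Corollary 1.* There are at most $n+1$ weights, so $\sum_j\lceil(M-n)w_j\rceil\le M$. We can thus take $T_j\ge(M-n)w_j$ samples at $\boldsymbol x_j$, with $\sum_jT_j=M$. Condition (1) gives $\sum_jw_jf(\boldsymbol x_j)K(\cdot,\boldsymbol x_j)=f$, so the estimate (8) is unbiased. Since $\|K(\cdot,\boldsymbol x_j)\|^2=\mu$, its generalization error is

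$$\sigma^2\mu\sum_j\frac{w_j^2}{T_j}\le\frac{\sigma^2\mu}{M-n}.\qquad■$$
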